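# A Double AR Model With or Without Intercept: Uniform Inference and an Optimal Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Guo and Zhu showed that the quasi-maximum likelihood estimator (QMLE) of the first-order double AR model without intercept (DARWIN model) is asymptotically normal for every Lyapunov exponent. Their theorem requires the intercept to be known to vanish. This paper estimates the intercept freely, for any order and for skewed innovations. The studentized QMLE of the other coefficients is shown to be asymptotically normal uniformly over all intercepts in $[0,\bar\omega]$, whatever the Lyapunov exponent. When the intercept is zero, estimating it costs no efficiency, and the quasi-likelihood ratio converges to a functional of the sample path seen from its minimum. This yields a test of the DARWIN model against the double AR model, a problem left open by Li, Guo and Zhu. Its power is found explicitly, and it is asymptotically uniformly most powerful among tests whose size tends to zero.

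## 1. Introduction

Conditionally heteroscedastic models have been basic tools for financial data since Engle (1982). One of them is the double autoregressive (DAR) model of Weiss (1984) and Ling (2004, 2007),

$$y_t=\sum_{i=1}^p\phi_{i0}y_{t-i}+\eta_t\Big(\omega_0+\sum_{i=1}^p\alpha_{i0}y_{t-i}^2\Big)^{1/2},\qquad t\ge1,\tag{1.1}$$

where $\omega_0\ge0$, $\alpha_{i0}>0$, and the $\eta_t$ are independent and identically distributed (i.i.d.) with mean zero and variance one. Its long-run behavior is governed by a Lyapunov exponent $\gamma_0$, which does not involve $\omega_0$.

Most of the theory takes $\omega_0$ fixed and positive. For $\gamma_0<0$, Ling (2004, 2007) obtained the asymptotic normality of the quasi-maximum likelihood estimator (QMLE). For $p=1$ and $\gamma_0\ge0$, Ling and Li (2008) and Chen, Li and Ling (2014) obtained it for the coefficients other than the intercept, and Guo, Li and Li (2019) developed a robust alternative. For nonstationary GARCH models, see Jensen and Rahbek (2004), Chan and Ng (2009) and Francq and Zakoïan (2012). Work on null volatility coefficients, such as Francq and Zakoïan (2009) and Jiang, Li and Zhu (2020), also keeps the intercept away from zero.

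A second line of work imposes $\omega_0=0$; see Hafner and Preminger (2015) for ARCH(1) and Li, Zhang, Zhu and Ling (2018) for GARCH(1,1). Li, Guo and Zhu (2019), hereafter LGZ, call (1.1) with $\omega_0=0$ the DARWIN model. Their Theorem 4.1 concerns $p=1$ and the QMLE computed under the constraint $\omega=0$. For every $\gamma_0$, it gives strong consistency and, if $E\eta_t^3=0$ and $E\eta_t^4<\infty$, asymptotic normality. LGZ leave open the extension to higher orders and the construction of a test of $\omega_0=0$ against $\omega_0>0$.

Both lines of work require knowing in advance which model holds, although it is precisely the small fitted intercepts found in practice that motivated the DARWIN model. This paper removes that requirement. The main result, Theorem 3.1, extends Theorem 4.1 of LGZ to every order, to skewed innovations and to an unknown intercept, with a normal approximation that is uniform over $0\le\omega_0\le\bar\omega$. Theorems 4.1 and 4.2 solve their testing problem. To our knowledge, the uniformity and the test are new even for $p=1$. We assume a positive Hölder density and a compact range for the coefficients other than $\omega$, which LGZ do not need; see Remark 3.3.

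Section 2 describes the sample paths when $\omega_0=0$. Section 3 treats the QMLE, Section 4 treats the test, and Section 5 concludes. The Appendix contains the proofs.

## 2. Sample path properties

Write $Y_t=(y_t,\dots,y_{t-p+1})^{\mathrm T}$, and let $Y_t^2$ be its componentwise square. Put $\theta=(\phi^{\mathrm T},\alpha^{\mathrm T})^{\mathrm T}\in\mathbb R^{2p}$. The true value $\theta_0$ and the initial value $Y_0\ne0$ are fixed, and $P_\omega$ is the law of the process when $\omega_0=\omega$. The following assumption is in force throughout.

**Assumption 2.1.** *$E\eta_t=0$, $E\eta_t^2=1$ and $E\eta_t^4<\infty$. The law of $\eta_t$ has a positive density $f$ with $|f(x)-f(x')|\le C|x-x'|^{\vartheta}$ on $\mathbb R$, for some $C<\infty$ and $\vartheta\in(0,1]$.*

The normal, Student $t_5$ and Laplace laws used by LGZ satisfy it. Symmetry is not required.

Let $S_t=\log\|Y_t\|$ and $X_t=Y_t/\|Y_t\|$. Under $P_0$, the direction $X_t$ is a Markov chain on the unit sphere, namely the collapsed chain of Cline and Pu (2004).

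**Theorem 2.1.** *Under $P_0$, the chain $\{X_t\}$ is uniformly ergodic, with invariant law $\pi$. Let $\gamma_0=E_\pi(S_1-S_0)$. Then $S_n/n\to\gamma_0$ almost surely (a.s.), and for some $\sigma\in(0,\infty)$,*

$$n^{-1/2}(S_{[ns]}-ns\gamma_0)\Longrightarrow\sigma\mathbb B(s)\quad\text{in }\mathbb D[0,1],$$

*where $\mathbb B$ is a standard Brownian motion.*

This extension of Theorem 2.1 of LGZ follows from standard arguments. To study the intercept we need finer information, because an intercept matters only where the path is smallest. Define

$$m_n=\min_{0\le t<n}S_t,\qquad \mu_n=e^{2m_n},\qquad \mathcal P_n=\{(Y_{t-1}/\sqrt{\mu_n},\ \eta_t):1\le t\le n\}.$$

**Theorem 2.2.** *Under $P_0$, for every $\gamma_0$, there is a random countable collection $\mathcal P=\{(\mathsf Y_j,\zeta_j)\}$ with $\sum_j(1+\zeta_j^2)/\|\mathsf Y_j\|^2<\infty$ a.s. and the following property. For each $K$, the restriction of $\mathcal P_n$ to $\{\|y\|\le K\}\times\mathbb R$ converges in total variation to that of $\mathcal P$.*

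The Appendix constructs $\mathcal P$. It comes from the beginning of the path if $\gamma_0>0$ and from its end if $\gamma_0<0$. If $\gamma_0=0$, it comes from a two-sided path that rises on both sides of its minimum.

## 3. Quasi-maximum likelihood estimation

Let $\Theta\subset\mathbb R^p\times(0,\infty)^p$ be a compact box with $\theta_0$ in its interior. Put $h_t(\theta,\omega)=\omega+\alpha^{\mathrm T}Y_{t-1}^2$ and

$$F_n(\theta,\omega)=\sum_{t=1}^n\Big\{\log h_t(\theta,\omega)+\frac{(y_t-\phi^{\mathrm T}Y_{t-1})^2}{h_t(\theta,\omega)}\Big\},$$

which is minus twice the Gaussian log-likelihood, up to a constant. The QMLE $(\hat\theta_n,\hat\omega_n)$ minimizes $F_n$ over $\Theta\times[0,\infty)$. The constrained QMLE $\tilde\theta_n$ minimizes $F_n(\cdot,0)$ over $\Theta$.

With $h_t=h_t(\theta_0,\omega_0)$, define

$$D_t=\begin{pmatrix}Y_{t-1}/\sqrt{h_t}&0\\0&Y_{t-1}^2/(\sqrt2h_t)\\0&1/(\sqrt2h_t)\end{pmatrix},\qquad \xi_t=\begin{pmatrix}\eta_t\\(\eta_t^2-1)/\sqrt2\end{pmatrix},\qquad\Gamma=E\xi_t\xi_t^{\mathrm T}.$$

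Let $D_t^\theta$ consist of the first $2p$ rows of $D_t$. When $\omega_0=0$, it is a bounded function $D(X_{t-1})$ of the direction. Set

$$J=\int DD^{\mathrm T}d\pi,\qquad\Omega=\int D\Gamma D^{\mathrm T}d\pi,\qquad\Sigma=J^{-1}\Omega J^{-1}.$$

Let $\hat D_t$ and $\hat\xi_t$ be computed from the fitted variances and residuals at $(\hat\theta_n,\hat\omega_n)$, and put

$$\hat\Gamma_n=\frac1n\sum_{t=1}^n\hat\xi_t\hat\xi_t^{\mathrm T},\qquad\hat J_n=\frac1n\sum_{t=1}^n\hat D_t\hat D_t^{\mathrm T},\qquad\hat\Omega_n=\frac1n\sum_{t=1}^n\hat D_t\hat\Gamma_n\hat D_t^{\mathrm T}.$$

Finally, $\hat\Sigma_n$ is the upper left $2p\times2p$ block of the usual sandwich matrix $\hat J_n^{-1}\hat\Omega_n\hat J_n^{-1}$.

**Theorem 3.1.** *The following hold for every $p\ge1$ and every $\gamma_0$.*

*(i) If $\omega_0=0$, then $\hat\theta_n\to\theta_0$ a.s., $\tilde\theta_n\to\theta_0$ a.s., and $\sqrt n(\hat\theta_n-\theta_0)\Longrightarrow N(0,\Sigma)$.*

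*(ii) If $\omega_0=0$, then $\hat\theta_n-\tilde\theta_n=O_p(n^{-1})$ and $\hat\omega_n=O_p(\mu_n)$.*

*(iii) For every $\bar\omega<\infty$, with $\Phi_{2p}$ the standard normal distribution function on $\mathbb R^{2p}$,*

$$\sup_{0\le\omega\le\bar\omega}\ \sup_{z\in\mathbb R^{2p}}\Big|P_\omega\big\{\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)\le z\big\}-\Phi_{2p}(z)\Big|\to0.$$

*Remark 3.1.* By (ii), imposing $\omega=0$ gains nothing asymptotically when it is true. When it is false, the loss can be severe. For $p=1$, the explicit estimator of $\alpha_0$ in LGZ is the sample variance of $y_t/y_{t-1}$. If $\gamma_0<0$ and $\omega_0>0$, it tends to infinity, since the stationary second moment of this ratio is at least $\omega_0Ey_{t-1}^{-2}=\infty$.

*Remark 3.2.* Part (iii) covers limits that no fixed intercept produces. If $\gamma_0<0$ and $\omega_0=e^{2sn\gamma_0}$ with $0<s<1$, the sample behaves like a DARWIN path for about $sn$ steps and like a stationary path afterwards. The limiting covariance then depends on $s$ (Lemma A.4(c)), and $\hat\Sigma_n$ adapts to it. The usual Wald confidence regions for $\theta_0$ therefore have correct asymptotic coverage uniformly in $\omega_0\in[0,\bar\omega]$.

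*Remark 3.3.* For the explicit first-order estimator of LGZ, the condition $E\eta_t^3=0$ can be dropped without a density or compactness. Provided $y_t\ne0$, as that estimator requires, $\operatorname{sign}(y_t)$ is a two-state Markov chain. It leaves $\pm1$ with probability $a_\pm=P(\phi_0\pm\sqrt{\alpha_0}\eta_t<0)$. Its averages converge a.s. to $\bar s=(a_--a_+)/(a_-+a_+)$, or to $\bar s=\operatorname{sign}(y_0)$ if $a_+=a_-=0$. The normalized estimation error is

$$n^{-1/2}\sum_{t=1}^n\big(\sqrt{\alpha_0}\,\eta_t\operatorname{sign}(y_{t-1}),\ \alpha_0(\eta_t^2-1)\big)^{\mathrm T}+o_p(1).$$

The martingale central limit theorem gives their normal limit with off-diagonal entry $\alpha_0^{3/2}\bar sE\eta_t^3$.

## 4. Testing for the intercept

To test $H_0:\omega_0=0$ against $H_1:\omega_0>0$, consider the quasi-likelihood ratio

$$Q_n=F_n(\tilde\theta_n,0)-F_n(\hat\theta_n,\hat\omega_n).$$

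It does not depend on the scale of the data. Under $H_0$, essentially a bounded number of observations contribute to it, so the quadratic approximation used for boundary problems (Andrews, 2001) is unavailable.

**Theorem 4.1.** *Under $H_0$, for every $\gamma_0$,*

$$Q_n\Longrightarrow Q=\sup_{v\ge0}\sum_j\Big\{\frac{v\zeta_j^2}{v+H_j}-\log\Big(1+\frac v{H_j}\Big)\Big\},\qquad H_j=\alpha_0^{\mathrm T}\mathsf Y_j^2.$$

*The variable $Q$ is a.s. finite and has unbounded support. Moreover, $\hat\omega_n$ is not $o_p(\mu_n)$.*

Thus the rate for $\hat\omega_n$ in Theorem 3.1(ii) is exact. A fitted intercept should be judged against $\mu_n$, and its numerical smallness alone says nothing.

Let $\mathrm{TV}_n(\omega)=\sup_A|P_\omega(A)-P_0(A)|$, where $A$ ranges over events determined by $y_1,\dots,y_n$. No test has power exceeding its size by more than $\mathrm{TV}_n(\omega)$, even if it uses $\theta_0$, $f$ and $\omega$. With $\Phi$ the standard normal distribution function, define

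$$\Pi_n(\omega)=\begin{cases}\min\Big\{1,\ 2\Phi\Big(\dfrac{\log\omega}{2\sigma\sqrt n}\Big)\Big\},&\gamma_0=0,\\[2ex]\Phi\Big(\dfrac{\log\omega-2n\gamma_0}{2\sigma\sqrt n}\Big),&\gamma_0<0.\end{cases}$$

**Theorem 4.2.** *Let $c_n\to\infty$ and $c_n=o(\sqrt n)$. Then $P_0(Q_n>c_n)\to0$, and the following hold uniformly in $\omega\in(0,\bar\omega]$.*

*(i) If $\gamma_0\le0$, then $P_\omega(Q_n>c_n)=\Pi_n(\omega)+o(1)$ and $\mathrm{TV}_n(\omega)=\Pi_n(\omega)+o(1)$.*

*(ii) If $\gamma_0>0$, every sequence of tests with size tending to zero has power tending to zero.*

*Hence, for every $\gamma_0$, the test $\{Q_n>c_n\}$ is asymptotically uniformly most powerful among tests with size tending to zero.*

The choice $c_n=\log n$ is the BIC comparison of the two models. When $\gamma_0=0$, the case that LGZ call stable, it detects every intercept with $\log\omega=o(\sqrt n)$. No test can detect an intercept with $\log\omega/\sqrt n\to-\infty$.

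A prescribed level can be obtained by subsampling (Politis and Romano, 1994). Let $b\to\infty$ and $k=[n/b]\to\infty$. Compute the statistic from $y_{(i-1)b+1},\dots,y_{ib}$ and call it $Q^{(i)}$, $1\le i\le k$. Compute $Q^{(0)}$ from $y_{b+1},\dots,y_n$. In each case the preceding $p$ observations are the initial value. To break ties, take independent uniform variables $e_0,\dots,e_k$ on $[0,\epsilon]$, for any fixed $\epsilon>0$, and put

$$\hat p_n=k^{-1}\#\{1\le i\le k:Q^{(i)}+e_i\ge Q^{(0)}+e_0\}.$$

**Corollary 4.1.** *Under $H_0$, for every $\gamma_0$, $\hat p_n$ is asymptotically uniform on $[0,1]$. The test that rejects when $\hat p_n\le\beta$ or $Q_n>\log n$ has asymptotic size $\beta$ and at least the power given in Theorem 4.2.*

## 5. Concluding remarks

The DAR and DARWIN models can be treated as one model with $\omega_0\ge0$. One estimator and one covariance formula are valid across it, and the quasi-likelihood ratio separates the two cases whenever they can be separated consistently.

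The uniformity is in the intercept, with $\theta_0$, $f$ and $Y_0$ fixed. Null coefficients $\alpha_{i0}$ are not covered, and finite-sample performance has not been examined. The same questions for the zero-drift GARCH model, whose volatility is not observed, are left for future work.

## Appendix: Technical Proofs

Let $\mathcal F_t=\sigma(\eta_1,\dots,\eta_t)$. The constants $c,C>0$ may change from line to line and depend neither on $n$ nor on the intercept in $[0,\bar\omega]$. Conditional bounds hold uniformly in the current state. We often use $h_t(\theta,\omega)\asymp\omega+\|Y_{t-1}\|^2$ on $\Theta$. Standard martingale inequalities and limit theorems are as in Hall and Heyde (1980).

### Proof of Theorem 2.1

Put $\Delta_t=S_t-S_{t-1}$. Under $P_0$, $(X_t,\Delta_t)$ is a function of $(X_{t-1},\eta_t)$, and

$$|y_t|/\|Y_{t-1}\|\le e^{\Delta_t}\le C(1+|\eta_t|).$$

The density $f$ is bounded, being integrable and uniformly continuous. Therefore

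$$P_0(|\Delta_t|>x\mid\mathcal F_{t-1})\le Ce^{-x}.\tag{A.1}$$

Call $V_k=Y_{kp}/\|Y_{(k-1)p}\|$ the $k$th block. Its conditional density $q(X_{(k-1)p},\cdot)$ is a product of $p$ shifted and rescaled copies of $f$, and is positive almost everywhere. On $\mathcal B=[1,2]^p$, the arguments of $f$ are bounded and the scales lie in $[c,C]$. Thus $q\ge2\varepsilon$ on $\mathcal B$ for some $\varepsilon>0$. This is Doeblin's condition, and it gives uniform ergodicity. In particular, the strong law holds for integrable functions of $(X_{t-1},\eta_t)$ from any initial value.

The function $g(x)=\sum_{t\ge1}\{E(\Delta_t\mid X_0=x)-\gamma_0\}$ is bounded, and $M_t=S_t+g(X_t)-t\gamma_0$ is a martingale. Put $\sigma^2=E_\pi(M_1-M_0)^2$. It is finite by (A.1), and positive because $\Delta_1$ is unbounded. The strong law and the martingale invariance principle prove the theorem. $\square$

Burkholder's inequality also gives, for $r\ge2$ and $l\ge1$,

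$$E\Big\{\max_{j\le l}|S_{t+j}-S_t-j\gamma_0|^r\Bigm|\mathcal F_t\Big\}\le C_rl^{r/2}.\tag{A.2}$$

The law $\pi$ dominates a multiple of the law of the direction of a uniform point of $\mathcal B$. Also, $\Gamma$ is nonsingular because $\eta_t$ has a density. Hence $J$ and $\Omega$ are positive definite.

### Proof of Theorem 2.2

We use the splitting of Athreya and Ney (1978) and Nummelin (1978). Given the path, toss an independent coin for each block, with success probability $\varepsilon1_{\mathcal B}(V_k)/q(X_{(k-1)p},V_k)$. Unconditionally the coins are i.i.d. with success probability $\varepsilon$. On a success, $V_k$ is uniform on $\mathcal B$ and independent of the past. Let $\rho_0<\rho_1<\cdots$ be the times $(k-1)p$ for which coin $k$ succeeds.

The cycles $\mathcal C_i=(V_k:\rho_{i-1}<kp\le\rho_i)$, $i\ge1$, are i.i.d. and independent of the path up to $\rho_0$. They determine the later path through $Y_{kp}=\|Y_{(k-1)p}\|V_k$. Given all the coins, the transition densities of the blocks are at most $Cq$. By (A.1), the oscillation of $S$ over a block thus has bounded conditional moments of every order.

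Hence $W_i=S_{\rho_i}-S_{\rho_0}$ is a random walk whose steps have finite variance and a continuous law. If $\gamma_0=0$, the steps have mean zero, since $S_n/n\to0$.

Put $z_t=1+y_t^2/\|Y_{t-1}\|^2$ and

$$N_n(x)=\sum_{t=1}^n1\{S_{t-1}\le m_n+x\},\qquad A_n(x)=\sum_{t=1}^nz_t1\{S_{t-1}\le m_n+x\}.$$

Under $P_0$ we have $z_t\asymp1+\eta_t^2$.

**Lemma A.1.** *Under $P_0$ there are constants $1\le b\le a<b+1$ and variables $B_n=O_p(1)$ such that, for all $x\ge1$,*

$$A_n(x)\le B_n\min(n,x^a),\qquad N_n(x)\ge B_n^{-1}\min(n,x^b).\tag{A.3}$$

*Proof.* Let $\gamma_0>0$. By (A.2) with $r=6$, a union bound and the strong law,

$$\sup_j\{|S_j-S_0-j\gamma_0|-j\gamma_0/2\}=O_p(1),\qquad\sup_jj^{-1}\sum_{t\le j}z_t=O_p(1).\tag{A.4}$$

Together with $N_n\ge1$, this gives (A.3) with $a=b=1$. For $\gamma_0<0$, use the same argument with time counted backwards from $n$.

Let $\gamma_0=0$. A nondegenerate centered random walk with finite variance stays above $-u$ for $l$ steps with probability at most $C(1+u)(l+1)^{-1/2}$, for all $u\ge0$ (Kozlov, 1976). We deduce that, uniformly in $X_0$,

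$$P_0\Big(\min_{j\le m}S_j\ge S_0-u\Big)+P_0\Big(\min_{j\le m}S_j\ge S_m-u\Big)\le\frac{C(1+u)}{\sqrt{m+1}}.\tag{A.5}$$

Outside an event of probability $Ce^{-cm}$, the interval $[0,m]$ contains more than $l=[\varepsilon m/(2p)]$ regeneration times. The first event in (A.5) then forces $\min_{i\le l}W_i\ge-u-|S_{\rho_0}-S_0|$. The variable $|S_{\rho_0}-S_0|$ is independent of $W$ and has bounded mean, which proves the first bound.

For the second, extend the coins and cycles to negative times, and let $\rho$ be the last regeneration time not after $m$. The cycles before $\rho$, read backwards, are i.i.d. and independent of the cycle starting at $\rho$. The number of blocks in that cycle is dominated by a sum of two geometric variables. Within its first block $|S_t-S_\rho|\le C$, because that block lies in $\mathcal B$. So $|S_m-S_\rho|\le R$, where $R$ depends only on that cycle and $ER\le C$. The second event forces the first $l$ backward partial sums of the steps to be at most $u+R$. This proves (A.5).

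Apply the second bound up to time $t-1$ and the first from time $t$. Since $E(z_t|\Delta_t|\mid\mathcal F_{t-1})\le C$,

$$EA_n(x)\le Cx^2\sum_{t=1}^n\{t(n-t+1)\}^{-1/2}\le Cx^2,\qquad x\ge1.$$

Summing over $x=2^k$ gives $\sup_{x\ge1}A_n(x)/x^{9/4}=O_p(1)$. Also $\sum_{t\le n}z_t=O_p(n)$. This proves the upper bound in (A.3) with $a=9/4$.

Let $\tau_n$ be the first time at which $m_n$ is attained. By (A.5), $P_0(\tau_n=t)\le C\{(t+1)(n-t)\}^{-1/2}$, so $n/(n-\tau_n)=O_p(1)$.

Put $R_t=\max_{j\le l}|S_{t+j}-S_t|$ for a given $l\ge1$. Let $\mathcal A_t$ be events determined by the path up to $t+l$ and the coins of the blocks inside $(t,t+l]$, with $P_0(\mathcal A_t\mid\mathcal F_t)\le\epsilon$. Use (A.5) before $t$ and after $t+l$, together with

$$n-t\le(l+1)\{(n-1-t-l)^++1\},\qquad E\{(1+R_t)1_{\mathcal A_t}\mid\mathcal F_t\}\le C\sqrt{l\epsilon}.$$

Summing over $t$ gives

$$P_0(\mathcal A_{\tau_n})\le Cl\sqrt\epsilon.\tag{A.6}$$

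Take $l=[x^{3/2}]$ and $\mathcal A_t=\{R_t>x\}$. By (A.2) with $r=20$, we may take $\epsilon=Cx^{-5}$. Thus $N_n(x)\ge\min(x^{3/2},n-\tau_n)$ outside an event of probability $C/x$. A union bound over large $x=2^k$, with $N_n\ge1$, proves the lower bound with $b=3/2$. $\square$

It follows from (A.3) that, for $K\ge0$,

$$\sum_{t=1}^n\frac{z_t\mu_n}{\|Y_{t-1}\|^2}1\{S_{t-1}\ge m_n+K\}\le\int_K^\infty2e^{-2x}A_n(x)\,dx\le CB_ne^{-K}.\tag{A.7}$$

We now construct $\mathcal P$.

*Case $\gamma_0>0$.* Since $S_t\to\infty$, each restriction of $\mathcal P_n$ is eventually constant. Form $\mathcal P$ from the whole path, divided by its smallest norm.

*Case $\gamma_0<0$.* By the backward form of (A.4), the restriction involves only the last $L$ indices, with probability close to one for large $L$, uniformly in $n$. Up to scale, these observations are a function of $X_{n-L}$ and $L$ innovations. The law of $X_{n-L}$ converges to $\pi$ in total variation. Form $\mathcal P$ from the times $t\le0$ of a two-sided path with stationary directions, along which $S_{-j}\to\infty$ a.s.

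*Case $\gamma_0=0$.* We apply to the cycles the rearrangement of Feller (1971, Section XII.8) and Bertoin (1993). Starting from a junction point, attach $\mathcal C_1,\mathcal C_2,\dots$ in turn, at the right end if $W_i>0$ and at the left end otherwise. Both sides grow indefinitely because $W$ oscillates. This gives a two-sided path $y^\infty$, normalized to have norm one at the junction. Its innovations are defined by (1.1) with $\omega_0=0$.

Within a run of cycles attached on the right, all partial sums of the steps are positive. Within a run attached on the left, they are negative. So after $k$ attachments, the rearranged walk has its unique minimum at the junction. The junction can therefore be recovered, and the sign of the total $W_k$ tells at which end $\mathcal C_k$ lies. By induction the original order can be recovered. Thus the rearrangement permutes the $k!$ orders of the cycles.

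Define $k_n$ by $\rho_{k_n}<n\le\rho_{k_n+1}$, ignoring the negligible event $\rho_0\ge n$. Given $k_n$, the initial piece and $\mathcal C_{k_n+1}$, the first $k_n$ cycles are exchangeable. Rearranging them gives a sample $y^*$ which, jointly with its regeneration times, has the original law. We mark its functionals by a star.

For $\rho_0+p<t\le\rho_{k_n}$, the pairs $(Y^*_{t-1},\eta_t^*)$ are, up to a common scale in the first component, those of $y^\infty$ on an interval $I_n\uparrow\mathbb Z$. The remaining indices lie within $O_p(1)$ of $0$ or $n$. By Theorem 2.1, their heights above $m_n^*$ tend to infinity in probability.

Next, $\Lambda_n=\min_{i\le k_n}S_{\rho_i}-m_n$ is $O_p(1)$. To see this, apply (A.6) to the event that $R_t>l$ or that no block inside $(t,t+l]$ has a successful coin. Here $\epsilon\le Cl^{-4}$, and $n-\tau_n\to\infty$ in probability.

The number of states of $y^\infty$ in $I_n$ with norm at most $e^x$ increases with $n$ and is at most $N_n^*(x+\Lambda_n^*)=O_p(1)$. Hence $y^\infty$ a.s. has finitely many states below each level. Form $\mathcal P$ from $y^\infty$, divided by its smallest norm. The restrictions of $\mathcal P_n^*$ and $\mathcal P$ then agree with probability tending to one.

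In all three cases, the summability follows from (A.7) with $K=0$. $\square$

### Proof of Theorem 3.1

We let the true intercept be an arbitrary sequence $\omega_n\in[0,\bar\omega]$, and write $u_t=\omega_n/h_t\in[0,1]$. Define

$$G_n(\theta,v)=F_n(\theta,0)-F_n(\theta,v\mu_n)=\sum_{t=1}^n\Big\{\frac{(y_t-\phi^{\mathrm T}Y_{t-1})^2}{h_t(\theta,0)}\frac{w_t}{1+w_t}-\log(1+w_t)\Big\},\tag{A.8}$$

where $w_t=v\mu_n/h_t(\theta,0)$.

**Lemma A.2.** *If (A.3) holds, then $|G_n|+\|\partial_\theta G_n\|\le CB_nv$ and $\sup\{v:\max_\theta G_n(\theta,v)\ge0\}=O_p(1)$. In particular, $\hat\omega_n=O_p(\mu_n)$.*

*Proof.* Each summand and its gradient are bounded by $Cvz_t\mu_n/\|Y_{t-1}\|^2$, so (A.7) gives the first claim. For $v=e^{2x}$ with $x\ge2$,

$$\begin{aligned}G_n(\theta,v)&\le C\int_x^\infty e^{2(x-s)}A_n(s)\,ds-N_n(x/2)\log(1+ce^x)\\&\le\min(n,x^b)\,(CB_nx^{a-b}-cB_n^{-1}x).\end{aligned}$$

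This is negative once $x^{1+b-a}>CB_n^2$. Finally, $G_n(\hat\theta_n,\hat\omega_n/\mu_n)\ge0$. $\square$

**Lemma A.3.** *Let $\omega_n>0$ and $\iota>0$.*

*(a) The conditional laws of $y_t$ given $Y_{t-1}$ under $P_{\omega_n}$ and $P_0$ are within $Cu_t^c$ in total variation.*

*(b) If $\gamma_0>0$, then $Eu_t^\iota\le C_\iota t^{-2}$, (A.3) holds, and $\omega_n=O_p(\mu_n)$.*

*(c) If $\gamma_0=0$, then $E\sum_{t\le n}u_t^\iota\le C_\iota\sqrt n$.*

*Proof.* The two laws have the same location, and their scales have ratio $\lambda=(1-u_t)^{-1/2}$. For $u_t\le1/2$, splitting the integral at $|x|=R$ gives

$$\int|f(x)-\lambda f(\lambda x)|\,dx\le C(R^{1+\vartheta}u_t^\vartheta+u_t+R^{-2}).$$

Take $R=u_t^{-\vartheta/4}$ to obtain (a).

Put $U_t=S_t-\frac12\log\omega_n+g(X_t)$ and $Z_t=U_t^+$, so that $u_t\asymp e^{-2Z_{t-1}}$. We have $U_t-Z_{t-1}=\log(\|Y_t\|/\sqrt{h_t})+O(1)$. As for (A.1), and because $f>0$, for every $x>0$,

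$$P(|U_t-Z_{t-1}|>x\mid\mathcal F_{t-1})\le Ce^{-x},\qquad P(Z_t-Z_{t-1}>x\mid\mathcal F_{t-1})\ge c_x>0.\tag{A.9}$$

Thus the increments of $Z$ have uniformly exponential tails and conditional variances bounded below. Also $E(U_t^-\mid\mathcal F_{t-1})\le Ce^{-Z_{t-1}}$.

Under the transition law of $P_0$, $U_t-U_{t-1}$ has conditional mean $\gamma_0$. When $U_{t-1}>0$, its second moment is bounded under both transition laws. Part (a) and the Cauchy–Schwarz inequality give

$$|E(Z_t-Z_{t-1}\mid\mathcal F_{t-1})-\gamma_0|\le Cu_t^c.\tag{A.10}$$

When $U_{t-1}\le0$, this is immediate from (A.9).

Let $\gamma_0\ge0$. We use a test function in the manner of Lamperti (1960). Put $\psi(z)=(z\vee K)+1/(z\vee K)$, which is convex and nondecreasing for $K\ge2$. For $z>K$,

$$\psi(z+d)-\psi(z)\ge\psi'(z)d+(z+1)^{-3}1\{d\ge1\},\qquad 3/4\le\psi'(z)\le1.$$

For $z\le K$, $\psi(z)$ is the minimum of $\psi$. Hence (A.9) and (A.10) give, for a large fixed $K$,

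$$E\{\psi(Z_t)-\psi(Z_{t-1})\mid\mathcal F_{t-1}\}\ge c\{\gamma_0+(1+Z_{t-1})^{-3}\}.\tag{A.11}$$

If $\gamma_0=0$, (A.9) and (A.10) give $EZ_n^2\le Z_0^2+Cn$. So $E\psi(Z_n)-\psi(Z_0)\le C\sqrt n$, and summing (A.11) proves (c).

If $\gamma_0>0$, (A.11) and Burkholder's inequality give $P(Z_t\le ct)\le Ct^{-2}$, and hence the bound on $Eu_t^\iota$. It follows that $E\sum_{t\ge0}U_t^-\le C$, where $U_0^-\le C$ because $\omega_n\le\bar\omega$. Therefore $\omega_n/\inf_t\|Y_t\|^2=O_p(1)$, and $z_t\le O_p(1)(1+\eta_t^2)$ uniformly in $t$. By (A.10), $S_t-S_0-t\gamma_0$ is a martingale whose increments have bounded moments, plus a term that is $O_p(1)$ uniformly in $t$. So (A.4) holds, and (A.3) follows. $\square$

Let $\mathsf P$ be the kernel of $X_t$ under $P_0$. A bounded function $\varphi$ can be written as $\pi\varphi+\varphi_1-\mathsf P\varphi_1$ with $\varphi_1$ bounded. By Lemma A.3(a), $E\{\varphi_1(X_t)\mid\mathcal F_{t-1}\}=\mathsf P\varphi_1(X_{t-1})+O(u_t^c)$. Since $D_t^\theta=D(X_{t-1})+O(u_t)$, Doob's inequality gives, uniformly in $m\le n$,

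$$\sum_{t\le m}D_t^\theta D_t^{\theta\mathrm T}=mJ+O_p(\sqrt n)+O\Big(\sum_{t\le m}u_t^c\Big).\tag{A.12}$$

The same holds for $D_t^\theta\Gamma D_t^{\theta\mathrm T}$ with $\Omega$ in place of $J$. Both statements also hold when $\omega_n=0$.

In the next two lemmas, $\gamma_0\le0$ and $\omega_n>0$. Put

$$l_n=\log^2n,\qquad T=\inf\{t\ge0:S_t\le\tfrac12\log\omega_n+l_n\},\qquad\mathcal E_n=\{T<n\}.$$

A stochastic bound holds *on $\mathcal E_n$* if it holds after multiplication by $1_{\mathcal E_n}$. Let $\nu=\sqrt n$ if $\gamma_0=0$, and $\nu=\max(n-T,1)$ if $\gamma_0<0$. Note that $\{t\le T\}\in\mathcal F_{t-1}$ and that $u_t\le Ce^{-2l_n}$ on this event. With Lemma A.3(c), this gives $\sum_{t\le n}u_t^\iota=O_p(\nu)$ for every $\iota>0$.

Obtain $\bar D_t$ from $D_t$ by multiplying the first $2p$ rows by $n^{-1/2}$ and the last by $\omega_n\nu^{-1/2}$. Put $\bar J_n=\sum_{t\le n}\bar D_t\bar D_t^{\mathrm T}$ and $\bar\Omega_n=\sum_{t\le n}\bar D_t\Gamma\bar D_t^{\mathrm T}$.

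**Lemma A.4.** *(a) The sample can be coupled with a sample from $P_0$ so that they agree up to time $T\wedge n$ with probability tending to one. Moreover, $P(\mathcal E_n)=\Pi_n(\omega_n)+o(1)$, and $\sqrt n/\nu=O_p(1)$ on $\mathcal E_n$.*

*(b) If $\gamma_0=0$, then $\bar J_n=\operatorname{diag}(J,j_n)+o_p(1)$ and $\bar\Omega_n=\operatorname{diag}(\Omega,\Gamma_{22}j_n)+o_p(1)$, where $j_n+j_n^{-1}=O_p(1)$ on $\mathcal E_n$.*

*(c) If $\gamma_0<0$ and $\min\{1,\log\omega_n/(2n\gamma_0)\}\to s\in[0,1]$, then $\nu/n\to1-s$ in probability. On $\mathcal E_n$,*

$$\bar J_n=\operatorname{diag}(sJ,0)+\Upsilon J_*\Upsilon+o_p(1),\qquad\bar\Omega_n=\operatorname{diag}(s\Omega,0)+\Upsilon\Omega_*\Upsilon+o_p(1).$$

*Here $\Upsilon=\operatorname{diag}(\sqrt{1-s},\dots,\sqrt{1-s},1)$, and $J_*,\Omega_*$ are the stationary means of $D_tD_t^{\mathrm T}$ and $D_t\Gamma D_t^{\mathrm T}$ when $\omega_0=1$. Both limits are positive definite.*

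*Proof.* (a) Couple the two samples maximally at each step. By Lemma A.3(a), they separate by time $T\wedge n$ with probability at most $Cne^{-cl_n}\to0$.

Under $P_0$, $m_n/\sqrt n\Longrightarrow\sigma\min_{[0,1]}\mathbb B$ if $\gamma_0=0$. If $\gamma_0<0$, then $m_n=S_{n-1}+O_p(1)$, so $(m_n-n\gamma_0)/\sqrt n\Longrightarrow N(0,\sigma^2)$. The limit laws are continuous, so the distribution functions converge uniformly. As $l_n=o(\sqrt n)$, the formula for $P(\mathcal E_n)$ follows.

Apply the same limits at $n'=[(1-\epsilon)n]$ if $\gamma_0=0$, and at $n'=[n-\epsilon\sqrt n]$ if $\gamma_0<0$. They give $\lim_{\epsilon\to0}\limsup_nP(n'\le T<n)=0$. Thus, on $\mathcal E_n$, $n/(n-T)=O_p(1)$ in the first case and $\sqrt n/(n-T)=O_p(1)$ in the second.

(b) Put $j_n=\sum_{t\le n}u_t^2/(2\sqrt n)$. Everything except the lower bound on $j_n$ follows from (A.12) and Lemma A.3(c). Let $M'_j$ be the martingale part of $Z_{T\wedge n+j}-Z_{T\wedge n}$. On $\mathcal E_n$, (A.10) gives

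$$0\le Z_{T+j}\le l_n+C+M'_j+C\sum_{t\le n}u_t^c,\qquad j\le n-T.$$

The increments of $M'$ have conditional variances bounded below and conditional fourth moments bounded above. Such martingale arrays, indexed by their cumulative conditional variance and rescaled, converge weakly to Brownian motion (Durrett and Resnick, 1978). Hence $-\min_{j\le\epsilon n}M'_j/\sqrt n$ is bounded away from zero in probability for each $\epsilon>0$.

So $n^{-1/2}\sum u_t^c$ is bounded away from zero in probability on $\mathcal E_n$. We may take $c<2$. Hölder's inequality gives $\sum u_t^c\le(\sum u_t^{c/2})^{1-\lambda}(\sum u_t^2)^\lambda$ for some $\lambda\in(0,1)$. The lower bound on $j_n$ now follows from Lemma A.3(c).

(c) The coupling and the strong law give $(T\wedge n)/n\to s$ in probability. By (A.12), the terms with $t\le T$ contribute $\operatorname{diag}(sJ,0)+o_p(1)$ to $\bar J_n$.

The process $Y_t/\sqrt{\omega_n}$ is the chain with intercept one. Its $p$-step density is positive and continuous, so it is irreducible and aperiodic, and bounded sets are small. By (A.9) and (A.10), for small $\iota>0$ the function $V=e^{\iota Z}$ satisfies $E(V_t\mid\mathcal F_{t-1})\le\lambda V_{t-1}+C1\{Z_{t-1}\le K\}$ with $\lambda<1$. These conditions imply that its $t$-step law is within $CV_0e^{-ct}$ of an invariant law in total variation (Meyn and Tweedie, 2009, Theorem 15.0.1).

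Since $Z_T\le l_n+C$, given $\mathcal F_T$ the chain can be coupled with a stationary one from time $T+[l_n^2]$ onwards, with failure probability $o(1)$. On $\mathcal E_n$ we have $l_n^2=o_p(\nu)$. The ergodic theorem gives the contribution $\Upsilon J_*\Upsilon$ of the terms with $t>T$. The matrix $\bar\Omega_n$ is treated in the same way.

The invariant law has a density, so $J_*$ and $\Omega_*$ are positive definite. The limits are therefore positive definite, both for $s<1$ and for $s=1$. $\square$

By a subsequence argument, $\bar J_n$ and $\bar J_n^{-1}$ are $O_p(1)$ on $\mathcal E_n$ for every sequence $\omega_n$.

We need two more tools, which are valid for all $\gamma_0$ and all $\omega_n\ge0$. Put $r_t=h_t(\theta,v\omega_n)/h_t$ and $d_t=(\phi-\phi_0)^{\mathrm T}Y_{t-1}/\sqrt{h_t}$. Then

$$F_n(\theta,v\omega_n)-F_n(\theta_0,\omega_n)=\mathcal K_n+\mathcal M_n,\tag{A.13}$$

where

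$$\mathcal K_n=\sum_{t\le n}\Big(\log r_t+\frac1{r_t}-1+\frac{d_t^2}{r_t}\Big),\qquad\mathcal M_n=\sum_{t\le n}\Big\{(\eta_t^2-1)\Big(\frac1{r_t}-1\Big)-\frac{2\eta_td_t}{r_t}\Big\}.$$

The summands of $\mathcal K_n$ are nonnegative. For $v\le v_1$, they are at least $c(v_1)\{d_t^2+(r_t-1)^2\}$, since $r_t$ is bounded above.

Second, let $a_t(\cdot)$ be $\mathcal F_{t-1}$-measurable smooth functions on a box in $\mathbb R^d$, whose derivatives of orders $0,\dots,d$ are bounded by $b_t$. Let $e_t$ be $\eta_t$ or $\eta_t^2-1$. The Sobolev inequality $\sup|\varphi|^2\le C\sum_{|k|\le d}\int|\partial^k\varphi|^2$ and the orthogonality of martingale differences give

$$E\sup\Big|\sum_ta_t(\cdot)e_t\Big|^2\le CE\sum_tb_t^2.\tag{A.14}$$

**Lemma A.5.** *Put $\delta=(\sqrt n(\theta-\theta_0)^{\mathrm T},\sqrt\nu(v-1))^{\mathrm T}$, and let $\hat\delta$ be its value at $(\hat\theta_n,\hat\omega_n/\omega_n)$. On $\mathcal E_n$,*

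$$\hat\delta=\bar J_n^{-1}\sum_{t\le n}\bar D_t\xi_t+o_p(1)=O_p(1),$$

*and $Q_n/\nu$ is bounded away from zero in probability.*

*Proof.* We work on $\mathcal E_n$. When $\gamma_0<0$, expectation bounds involving $u_t$ are applied unconditionally to the terms with $t\le T$, which are negligible, and conditionally on $\mathcal F_T$ to the others. Let $\lambda_n$ be the least eigenvalue of $\bar J_n$.

*Moderate $v$.* On $\Theta\times[v_0,v_1]$, with $0<v_0<1<v_1$, the coefficients in $\mathcal M_n$ have bounded derivatives. Every derivative involving $v$ is $O(u_t)$. By (A.14), $\sup\|\partial_\theta\mathcal M_n\|=O_p(\sqrt n)$ and $\sup|\partial_v\mathcal M_n|=O_p(\sqrt\nu)$. Also $\mathcal M_n$ vanishes at $(\theta_0,1)$, and $\delta^{\mathrm T}\bar D_t=(d_t,(r_t-1)/\sqrt2)$. Therefore, uniformly on this box,

$$\mathcal K_n+\mathcal M_n\ge c(v_1)\lambda_n\|\delta\|^2-O_p(1)\|\delta\|,\tag{A.15}$$

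where $c(v_1)$ does not depend on $v_0$.

*Large $v$.* Apply (A.14) in the coordinates $(\theta,\log v)$ on $\Theta\times[j,j+1]$, $j\ge1$. The derivatives are bounded uniformly in $j$, so $E\sup\mathcal M_n^2\le Cn$ on each box. As $\sum j^{-4/3}<\infty$ and $\sqrt n=O_p(\nu)$,

$$|\mathcal M_n|\le O_p(\nu)(\log v)^{2/3}\quad\text{uniformly for }v\ge e.$$

At least $\sum u_t^2-v^{-1/2}\sum u_t$ indices have $u_t\ge v^{-1/2}$. For these, $r_t\ge vu_t\ge v^{1/2}$. So for $v\ge e^2$,

$$\mathcal K_n\ge\nu\{2\lambda_n-v^{-1/2}O_p(1)\}(\tfrac12\log v-1).$$

Given $\epsilon>0$, we can thus choose $v_1$ so that (A.13) is positive for all $v\ge v_1$, outside an event of probability $\epsilon+o(1)$.

*Small $v$.* For $0\le v\le v_0\le1/2$,

$$F_n(\theta,v\omega_n)\ge F_n(\theta,v_0\omega_n)-\sum_{t=0}^{n-1}\log(1+Cv_0\omega_n/\|Y_t\|^2).$$

The term with $t=0$ is bounded. For $t\ge1$, use $\|Y_t\|\ge|y_t|$, the boundedness of $f$, and $\int\log(1+a^2/x^2)\,dx=C|a|$. They show that the $t$th term has conditional mean at most $C\sqrt{v_0u_t}$ given $\mathcal F_{t-1}$. The sum is thus at most $C+\sqrt{v_0}\,\nu R$, with $ER\le C$ uniformly in $v_0$.

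At $v=v_0$ we have $\|\delta\|^2\ge\nu/4$, so the right side of (A.15) is at least $\{c(v_1)\lambda_n/4-o_p(1)\}\nu$. Choose $v_0$ small. Then, for some $c'>0$, (A.13) is at least $c'\nu$ for all $v\le v_0$, outside an event of probability $\epsilon+o(1)$.

Taking $v=0$ proves the claim about $Q_n$. The three ranges together give $\hat\delta=O_p(1)$, so the first-order conditions hold except on an event of vanishing probability.

In the coordinates $\delta$, the gradient of $-F_n/2$ at zero is $\sum\bar D_t\xi_t=O_p(1)$. Its Hessian at zero is $-\bar J_n$ plus a martingale term of order $O_p(\nu^{-1/2})$. Near $(\theta_0,1)$, the third derivatives of each summand in $(\theta,v)$ are bounded by $C(1+\eta_t^2)$, with an extra factor $u_t$ when $v$ is involved. The Hessian is therefore $-\bar J_n+o_p(1)$, uniformly for bounded $\delta$. Taylor's formula completes the proof. $\square$

**Asymptotic normality.** For (iii), it suffices to prove weak convergence to the standard normal law along every sequence $\omega_n$. After passing to subsequences, there are three cases. In the first two we show that

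$$\sqrt n(\hat\theta_n-\theta_0)=J^{-1}n^{-1/2}\sum_{t\le n}D_t^\theta\xi_t+o_p(1),\qquad\hat\Sigma_n=\Sigma+o_p(1).\tag{A.16}$$

In these cases $\sum_{t\le n}u_t^c=o_p(n)$. So (A.12), the boundedness of $D_t^\theta$ and the martingale central limit theorem give $n^{-1/2}\sum D_t^\theta\xi_t\Longrightarrow N(0,\Omega)$, and the result follows. Note that $\hat\Sigma_n$ is unchanged if the last rows of all the $\hat D_t$ are multiplied by the same positive number.

*Case 1: $\omega_n\equiv0$ or $\gamma_0>0$.* By Lemmas A.1–A.3, both $\omega_n$ and $\hat\omega_n$ are $O_p(\mu_n)$. Hence $F_n(\theta,\hat\omega_n)-F_n(\theta,\omega_n)$ and its gradient in $\theta$ are $O_p(1)$ uniformly on $\Theta$. By (A.12)–(A.14) at $v=1$,

$$F_n(\theta,\omega_n)-F_n(\theta_0,\omega_n)\ge\{c-o_p(1)\}n\|\theta-\theta_0\|^2-O_p(\sqrt n)\|\theta-\theta_0\|.$$

The left side is at most $O_p(1)$ at $\hat\theta_n$. So $\hat\theta_n-\theta_0=O_p(n^{-1/2})$, and the first-order condition gives $\partial_\theta F_n(\hat\theta_n,\omega_n)=O_p(1)$. The Hessian of $F_n(\cdot,\omega_n)$ is $2n\{J+o_p(1)\}$ on shrinking neighborhoods of $\theta_0$, as in Lemma A.5. This gives the first part of (A.16).

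If $\omega_n=0$, the same bounds apply to $\tilde\theta_n$, at which the gradient vanishes. Subtracting the two gradients gives $\hat\theta_n-\tilde\theta_n=O_p(n^{-1})$. This proves (ii).

Put $b_t=n^{-1/2}+\mu_n/\|Y_{t-1}\|^2$. Uniformly in $t$, $\|\hat D_t^\theta-D_t^\theta\|\le O_p(1)b_t$, and the residuals satisfy $|\hat\eta_t-\eta_t|\le O_p(1)b_t(1+|\eta_t|)$. By (A.7) and $\max_{t\le n}\eta_t^4=o_p(n)$, we get $\hat\Gamma_n\to\Gamma$ in probability. Likewise, the upper left blocks of $\hat J_n$ and $\hat\Omega_n$ tend to $J$ and $\Omega$.

Multiply the last row of $\hat D_t$ by $\sqrt n\mu_n$. By (A.7), the off-diagonal blocks become $O_p(n^{-1/2})$. The last diagonal entry of $\hat J_n$ becomes $\frac12\sum_t\{\mu_n/h_t(\hat\theta_n,\hat\omega_n)\}^2$. It is $O_p(1)$, and the term at the minimum bounds it away from zero in probability. This gives the second part of (A.16).

*Case 2: $\omega_n>0$, and either $\gamma_0=0$, or $\gamma_0<0$ with $s=1$.* On $\mathcal E_n^c$, the sample agrees with the coupled sample from $P_0$, apart from an event of vanishing probability, and $\max_{t\le n}u_t\le Ce^{-2l_n}$. So Case 1 gives (A.16) on $\mathcal E_n^c$.

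On $\mathcal E_n$, Lemma A.5 gives $\max_t|h_t(\hat\theta_n,\hat\omega_n)/h_t-1|=o_p(1)$ and $\hat\Gamma_n=\Gamma+o_p(1)$. After the last row of $\hat D_t$ is multiplied by $\omega_n\sqrt{n/\nu}$,

$$\hat J_n=\bar J_n+o_p(1),\qquad\hat\Omega_n=\bar\Omega_n+o_p(1).\tag{A.17}$$

By Lemma A.4, these matrices are asymptotically block diagonal with upper blocks $J$ and $\Omega$. Lemma A.5 now gives (A.16) on $\mathcal E_n$ as well.

*Case 3: $\omega_n>0$, $\gamma_0<0$ and $s<1$.* Here $P(\mathcal E_n)\to1$ and $\nu/n\to1-s>0$ in probability. Let $J_s$ and $\Omega_s$ be the limits in Lemma A.4(c). The martingale central limit theorem and Lemma A.5 give $\hat\delta\Longrightarrow N(0,J_s^{-1}\Omega_sJ_s^{-1})$. By (A.17), $\hat\Sigma_n$ converges to the upper left block of this covariance. This proves (iii). Case 1 also gives the limit law in (i).

**Strong consistency.** Work under $P_0$ and fix $K$. Let $O_m=\sup_x\#\{0\le t<m:|S_t-x|\le K\}$. Then $O_m^2\le\sum_{s,t<m}1\{|S_t-S_s|\le2K\}$. By Theorem 2.1, $P_\pi(|S_j-S_0|\le2K)\to0$ as $j\to\infty$, so $E_\pi O_m/m\to0$. Cutting the path into stretches of length $m$ and using the strong law gives $O_n=o(n)$ a.s.

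In (A.8), put $x=\frac12\log(v\mu_n)$. A summand is at most

- $Ce^{-2K}z_t$ if $S_{t-1}>x+K$;
- $(Cz_t-2K)^+$ if $S_{t-1}<x-K$;
- $C(z_t-K)^++CK$ otherwise, which occurs at most $O_n$ times.

Letting $n\to\infty$ and then $K\to\infty$ gives $\sup_{\theta,v}G_n=o(n)$ a.s. Hence $F_n(\hat\theta_n,0)\le F_n(\theta_0,0)+o(n)$ a.s., and the same is true of $\tilde\theta_n$.

In (A.13) with $\omega_n=0$, $\mathcal M_n/n\to0$ a.s. for each $\theta$. The convergence is uniform, since $\mathcal M_n$ has Lipschitz constant $C\sum_t(1+\eta_t^2)$. Moreover, a.s. for large $n$, $\mathcal K_n\ge cn\|\theta-\theta_0\|^2$ on $\Theta$. Both estimators therefore converge a.s. $\square$

### Proof of Theorem 4.1

By the definitions,

$$\max_vG_n(\tilde\theta_n,v)\le Q_n\le G_n(\hat\theta_n,\hat\omega_n/\mu_n).$$

Lemma A.2 and consistency give $Q_n=\max_vG_n(\theta_0,v)+o_p(1)$. By Theorem 2.2 and (A.7), $G_n(\theta_0,\cdot)$ converges weakly in $C[0,v_1]$ to the series defining $Q$, for each $v_1$. By Lemma A.2, the maximum is attained in $[0,v_1]$ with probability close to one when $v_1$ is large. Hence $Q<\infty$ a.s. and $Q_n\Longrightarrow Q$.

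Consider the path defining $\mathcal P$, before division by its smallest norm. With positive probability, it contains a stretch of $p$ coordinates, followed by at least one more, whose conditional law given all the others has a positive density:

- For $\gamma_0>0$, take $Y_p$.
- For $\gamma_0<0$, scale the path so that $\|Y_{-2p}\|=1$ and take $Y_{-p}$.
- For $\gamma_0=0$, suppose that $\mathcal C_1$ has exactly three blocks. Write its coordinates on the scale $\|Y_{\rho_0}\|=1$ and take the middle $p$. The density is positive because $q-\varepsilon1_{\mathcal B}\ge q/2$. The last $p$ coordinates fix $W_1$, so the rest of $y^\infty$ is unaffected.

Fix the other coordinates, let this stretch lie in $[\epsilon,2\epsilon]^p$, and evaluate the series at the intercept $\epsilon^2$. For small $\epsilon$, the term following the stretch is at least $c\epsilon^{-2}-C$, and the others sum to at least $-C$. Here the constants may depend on the fixed coordinates. So $Q$ has unbounded support.

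Finally, $Q_n\le CB_n\hat\omega_n/\mu_n$. Thus $\hat\omega_n=o_p(\mu_n)$ would force $Q=0$ a.s. $\square$

### Proof of Theorem 4.2

The size tends to zero by Theorem 4.1.

Let $\gamma_0\le0$ and take any sequence $\omega_n\in(0,\bar\omega]$. Lemmas A.4(a) and A.5 give $P_{\omega_n}(\mathcal E_n,\,Q_n\le c_n)\to0$. The coupling gives $P_{\omega_n}(\mathcal E_n^c,\,Q_n>c_n)\to0$. So the power is $\Pi_n(\omega_n)+o(1)$, which also gives $\mathrm{TV}_n(\omega_n)\ge\Pi_n(\omega_n)-o(1)$. Conversely, the coupled samples differ with probability at most $P(\mathcal E_n)+o(1)$. This proves (i).

Let $\gamma_0>0$. Let $P_\omega^L$ be the law of the process that has intercept $\omega$ for $L$ steps and zero afterwards. By Lemma A.3(a) and (b), its total variation distance from $P_\omega$ is at most $C\sum_{t>L}Eu_t^c\le C/L$, uniformly in $\omega$.

Since $f>0$, $P_\omega^L$ has a density with respect to $P_0$. By Scheffé's lemma, this density is continuous in $\omega\in[0,\bar\omega]$ as an element of $L^1(P_0)$, so the family is uniformly integrable. Tests with size tending to zero therefore have power at most $C/L+o(1)$, uniformly in $\omega$. Letting $L\to\infty$ proves (ii). $\square$

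### Proof of Corollary 4.1

By scale invariance, each $Q^{(i)}$ is a function of the initial direction and the innovations of its stretch. If $X_0\sim\pi$, Theorem 4.1 and dominated convergence show that $Q_n+e_0$ has a limiting distribution function $\Psi$. It is continuous because of $e_0$.

By uniform ergodicity, $Q^{(0)}+e_0$ has the same limit, and so has $Q^{(i)}+e_i$, uniformly in $i\ge2$. The indicators of $\{Q^{(i)}+e_i\le x\}$ for nonadjacent stretches have covariances at most $Ce^{-cb}$. Their average thus tends to $\Psi(x)$ in probability, and by monotonicity the convergence is uniform in $x$. Hence $\hat p_n=1-\Psi(Q^{(0)}+e_0)+o_p(1)$, which is asymptotically uniform. The remaining claims follow from Theorem 4.2. $\square$
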